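# A ONE-PASS ALGORITHM FOR THE MULTIPLE-CHOICE KNAPSACK PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Leung, Lee and Pinedo showed that an approximate binary search estimates the optimum of the Multiple-Choice Knapsack Problem within a ratio of $3+(\frac12)^t$ in $O(n(t+\log m))$ time, for $n$ items, $m$ classes and any positive integer $t$. We show that no search is needed. After a preliminary scan that discards oversized items and finds the largest profit, one pass over the classes gives a feasible solution with a ratio of 3 in $O(n)$ time. The proof consists of one induction and one summation. We also give a short proof of the guarantee for the original algorithm. Both arguments extend to $d$ capacity constraints, where the one-pass algorithm has a ratio of $1+2d$ and takes $O(nd)$ time.

**Mathematics Subject Classification.** 68Q25, 90C10, 90C27.

**Keywords.** Multiple-choice knapsack, one-pass algorithm, worst-case ratio, multidimensional knapsack.

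## 1. Introduction

An instance of the Multiple-Choice Knapsack Problem (MCKP) consists of a capacity $b$ and $n$ items, partitioned into nonempty classes $N_1,\dots,N_m$. Each item $e$ has a profit $c(e)$ and a weight $a(e)$, and all data are positive integers. In terms of the relative weights $w(e)=a(e)/b$, the task is to choose a set $S$ of items so as to

$$
\begin{aligned}
\text{maximize}\quad & c(S)=\sum_{e\in S}c(e)\\
\text{subject to}\quad & w(S)=\sum_{e\in S}w(e)\le 1,\\
& |S\cap N_i|\le 1,\qquad i=1,\dots,m.
\end{aligned}
$$

Let $f^*$ be the optimal value. An algorithm has a ratio of $\rho$ if the value $f^0$ that it returns always satisfies $f^0\le f^*\le\rho f^0$. Running times count arithmetic operations and comparisons. Throughout, we assume that every item fits into the knapsack by itself, since all other items can be discarded in one scan.

Lawler [8] gave a fully polynomial time approximation scheme for the MCKP. Gens and Levner [4] obtained a ratio of 5 in $O(n\log m)$ time by an approximate binary search. He, Leung, Lee and Pinedo [5, Thm. 3.1] refined the search to reach a ratio of $3+(\frac12)^t$ in $O(n(t+\log m))$ time. Their proof establishes a two-sided test for a guessed value, shows that a weighted gap between the upper and lower bounds contracts, and bounds the error left at termination.

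Dyer [3] and Zemel [10] solved the linear relaxation in $O(n)$ time, and rounding its solution gives a ratio of 2 (see [6, Chap. 11]). That route has a better ratio, but it rests on prune-and-search and linear-time median selection. Our aim is a simple proof of the guarantee in [5], and we use none of these results.

We replace the guessed value by the best value found so far, and update it after each class. The test, the search and the error term then disappear.

The ingredients have precedents. Kuhnle [7] and Li, Feldman, Kazemi and Karbasi [9] use a threshold that grows with the value collected, and analyze a suffix of the accepted elements. In this way, [9, Sect. 3.1] estimates the maximum of a monotone submodular function under a knapsack constraint, without classes, within a factor of 8. Our accounting by reduced profits is that of Lagrangian relaxation and of the local ratio method. In particular, Bar-Noy *et al.* [2] obtain a ratio of 3 for a more general scheduling problem when all weights are at most half the capacity, and a ratio of 5 by treating the heavy items separately. Density thresholds combined with a split at half the capacity also appear in Badanidiyuru and Vondrák [1]. Here, starting from the largest single profit makes a separate treatment of heavy items unnecessary.

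Section 2 contains the one-pass algorithm and its complete analysis, which gives the ratio and the running time of [5, Thm. 3.1] for all $t$ at once. Since that theorem names a particular algorithm, Section 3 proves it for that algorithm as well. The two sections are independent. Section 4 treats $d$ capacity constraints.

We use the following conventions. Let $L=\max_e c(e)$, so that $L\le f^*\le mL$. We add to each class a dummy item of profit and weight zero, which stands for choosing nothing. We fix an optimal solution $\{o_1,\dots,o_m\}$ with $o_i\in N_i$.

## 2. A one-pass algorithm

The algorithm keeps its most recent choices in a queue $Q$. It charges for weight at twice the best value found so far.

**Queue Algorithm**

**Step 0.** Set $F_0:=L$ and $Q:=\emptyset$. Perform Steps 1 and 2 for $i=1,\dots,m$, and return $F_m$.

**Step 1.** Choose $e_i\in N_i$ maximizing $c(e)-2F_{i-1}w(e)$, and append it to $Q$.

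**Step 2.** While $w(Q)>1$, delete the oldest item of $Q$. Then set $F_i:=\max\{F_{i-1},c(Q)\}$.

The values $F_i$ are nondecreasing. Each is the profit of a feasible solution, namely a single item or one of the queues.

**Theorem 2.1.** *The Queue Algorithm finds a feasible solution of the MCKP with profit $F_m\ge f^*/3$ in $O(n)$ time.*

*Proof.* Let $g_i=c(e_i)-2F_{i-1}w(e_i)$ be the maximum in Step 1. The dummy item shows that $g_i\ge0$. Since $c(e_i)\le L\le F_{i-1}$, it follows that $w(e_i)\le\frac12$.

We prove by induction that

$$g_1+\dots+g_i\le F_i. \tag{1}$$

Let $Q=\{e_{k+1},\dots,e_i\}$, with $0\le k<i$, be the queue at the end of round $i$. Then

$$F_i\ \ge\ c(Q)\ =\ \sum_{j=k+1}^{i}\bigl(g_j+2F_{j-1}w(e_j)\bigr)\ \ge\ g_{k+1}+\dots+g_i+2F_k\,w(Q).$$

If $k=0$, this gives (1). Otherwise $e_k$ was deleted, so $w(Q)>1-w(e_k)\ge\frac12$. The last term is then at least $F_k\ge g_1+\dots+g_k$, and (1) follows again.

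By the choice in Step 1 and by (1),

$$f^*=\sum_{i=1}^m c(o_i)\ \le\ \sum_{i=1}^m\bigl(g_i+2F_{i-1}w(o_i)\bigr)\ \le\ F_m+2F_m\sum_{i=1}^m w(o_i)\ \le\ 3F_m. \tag{2}$$

Step 1 examines each item once, and each $e_i$ enters and leaves $Q$ at most once. We keep $c(Q)$ and $w(Q)$ as running sums and record the best queue by its two end indices. The total time is therefore $O(n)$. □

After multiplication by $b$, all comparisons are between integers of absolute value $O(mLb)$. Thus the running time does not depend on arithmetic with long numbers.

## 3. The approximate binary search algorithm

The algorithm of [5, Sect. 3] keeps bounds $L_k$ and $U_k$, initially $L$ and $mL$, and tests the value $x_k=\frac13U_k+L_k$. It then either resets the lower bound to $\frac12x_k$ or resets the upper bound to $\frac32x_k$. In the variables

$$\ell=L_k,\qquad r=U_k/3,\qquad y=x_k/2,$$

the same algorithm is an ordinary bisection.

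**Binary Search Algorithm($t$)**

**Step 0.** Set $\ell:=L$ and $r:=mL/3$.

**Step 1.** Set $y:=(\ell+r)/2$. In each class $N_i$, choose a most profitable item $e_i$ among those with $c(e)\ge2y\,w(e)$. Set $C:=\sum_i c(e_i)$.

**Step 2.** If $C\ge y$, set $\ell:=y$. Otherwise set $r:=y$.

**Step 3.** If $3(r-\ell)\le(\frac12)^tL$, return $\ell$. Otherwise repeat from Step 1.

In this form no contraction has to be computed. It remains to check the test, which we do by a shortened version of the argument in [5].

**Theorem 3.1** (He, Leung, Lee and Pinedo). *For every positive integer $t$, Binary Search Algorithm($t$) has a ratio of $3+(\frac12)^t$ for the MCKP and takes $O(n(t+\log m))$ time.*

*Proof.* If $m\le3$, the algorithm stops after one round with $mL/3\le\ell\le L$, so $\ell\le f^*\le3\ell$. Now let $m>3$, so that $y\ge L$ in every round. We show that Step 2 preserves the initial inequalities $\ell\le f^*\le3r$.

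Suppose that $C<y$. For each $i$, either $c(o_i)\le c(e_i)$ or $c(o_i)<2y\,w(o_i)$. Hence

$$f^*\le C+2y\sum_{i=1}^m w(o_i)<3y. \tag{3}$$

Suppose that $C\ge y$, and let $P$ be the longest prefix of $e_1,\dots,e_m$ with $w(P)\le1$. If $P$ is the whole sequence, then $c(P)=C\ge y$. Otherwise $w(P)>\frac12$, because every $w(e_i)\le L/(2y)\le\frac12$, and so $c(P)\ge2y\,w(P)>y$. In both cases $f^*\ge y$.

The quantity $3(r-\ell)$ starts at $(m-3)L$ and is halved in each round. The algorithm therefore stops after $O(t+\log m)$ rounds of $O(n)$ time each. At that point

$$\ell\le f^*\le3r\le3\ell+(\tfrac12)^tL\le\bigl(3+(\tfrac12)^t\bigr)\ell. \qquad\square$$

## 4. Extension to $d$ dimensions

In the Multiple-choice Multidimensional Knapsack Problem (MMKP) considered in [5], each item has nonnegative weights $a^1(e),\dots,a^d(e)$. A solution $S$ takes at most one item from each class and must satisfy

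$$\sum_{e\in S}a^h(e)\le b,\qquad h=1,\dots,d.$$

We still assume that every item fits by itself, so $L\le f^*\le mL$. As in [5], we add up the coordinates:

$$w(e)=\frac1b\sum_{h=1}^d a^h(e).$$

These numbers are computed in $O(nd)$ time while the input is read. Every set $S$ with at most one item per class and $w(S)\le1$ is feasible, and the optimal solution satisfies $\sum_i w(o_i)\le d$.

**Theorem 4.1.** *With these weights, the Queue Algorithm finds a feasible solution of the $d$-dimensional MMKP with profit at least $f^*/(1+2d)$. It takes $O(n)$ time once the $w(e)$ are computed.*

*Proof.* The proof of Theorem 2.1 uses $\sum_i w(o_i)\le1$ only in the last inequality of (2). With $\sum_i w(o_i)\le d$, it gives $f^*\le(1+2d)F_m$. □

Put $\rho=1+2d$. The search in [5, Sect. 4] tests $x_k=\frac d\rho U_k+dL_k$, using the items with $c(e)\ge\frac{x_k}{d}w(e)$. It resets either the lower bound to $\frac1{2d}x_k$ or the upper bound to $\frac\rho{2d}x_k$. In the variables $\ell=L_k$, $r=U_k/\rho$ and $y=x_k/(2d)$, it is the algorithm of Section 3 with the constant 3 replaced by $\rho$ in Steps 0 and 3.

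**Theorem 4.2** (He, Leung, Lee and Pinedo). *Let $m\ge2d+1$ and let $t$ be a positive integer. This search has a ratio of $1+2d+(\frac12)^t$ for the $d$-dimensional MMKP. It takes $O(n(t+\log(m-2d)))$ time once the $w(e)$ are computed.*

*Proof.* Inequality (3) becomes $f^*\le C+2dy<\rho y$. The rest of the proof of Theorem 3.1 holds with $\rho$ in place of 3. Since $\rho(r-\ell)$ starts at $(m-2d-1)L$, there are at most $t+\lceil\log_2(m-2d)\rceil$ rounds. □

## References

[1] A. Badanidiyuru and J. Vondrák, Fast algorithms for maximizing submodular functions. In *Proc. 25th ACM-SIAM Symposium on Discrete Algorithms* (2014) 1497–1514.

[2] A. Bar-Noy, R. Bar-Yehuda, A. Freund, J. Naor and B. Schieber, A unified approach to approximating resource allocation and scheduling. *J. ACM* **48** (2001) 1069–1090.

[3] M.E. Dyer, An $O(n)$ algorithm for the multiple-choice knapsack linear program. *Math. Program.* **29** (1984) 57–63.

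[4] G. Gens and E. Levner, An approximate binary search algorithm for the multiple-choice knapsack problem. *Inf. Process. Lett.* **67** (1998) 261–265.

[5] C. He, J.Y-T. Leung, K. Lee and M.L. Pinedo, An improved binary search algorithm for the Multiple-Choice Knapsack Problem. *RAIRO-Oper. Res.* **50** (2016) 995–1001.

[6] H. Kellerer, U. Pferschy and D. Pisinger, *Knapsack Problems*. Springer (2004).

[7] A. Kuhnle, Quick streaming algorithms for maximization of monotone submodular functions in linear time. arXiv:2009.04979.

[8] E.L. Lawler, Fast approximation algorithms for knapsack problems. *Math. Oper. Res.* **4** (1979) 339–356.

[9] W. Li, M. Feldman, E. Kazemi and A. Karbasi, Submodular maximization in clean linear time. arXiv:2006.09327.

[10] E. Zemel, An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems. *Inf. Process. Lett.* **18** (1984) 123–128.
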